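# SHARP BOUNDS ON THE NUMBER OF GREY REGIONS IN RELAXED TOMOGRAPHIC RECONSTRUCTION OF BINARY AXIALLY SYMMETRIC OBJECTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bergounioux and Srour relaxed the binary constraint of single-view tomography to $0\le u\le1$, $\int u(1-u)\le\alpha$. They treated an $H^1$ penalty and left the $W^{1,1}$ and $BV$ versions open. We show that Lagrange multipliers exist in $BV$ for every $\alpha>0$. If the blur kernel is integrable and the nonconvex constraint raises the minimum by at least $\eta>0$, then every solution takes finitely many values, and the $W^{1,1}$ version has no nonconstant solution. Our main result is the exact order, as $\eta\to0$, of the largest number of grey regions over all data and parameters. For Gaussian blur it is $(\log(1/\eta)/\log\log(1/\eta))^2$. For a blur of order $s>1/2$ observed on the whole plane it is $\eta^{-2/(2s+1)}$. The lower bounds use exact radiographs of binary objects. An example with a smooth solution shows that finiteness fails without blur.

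**Key words:** *binary tomography, relaxation, total variation, Lagrange multipliers, lower bounds*

**Mathematics Subject Classification:** *49K27, 49Q20, 44A12, 94A08*

## 1 Introduction

This paper deals with the recovery of an axially symmetric object, made of one material, from a single blurred radiograph. The density of such an object takes only the values 0 and 1. Bergounioux and Srour [5] proposed to allow a small amount $\alpha$ of grey, which leads to

$$(\mathcal Q_\alpha)\qquad\begin{cases}\min F(u):=\dfrac12\|Hu-g\|^2+\lambda J(u),\\ u\in K,\quad G(u):=(u,1-u)_2\le\alpha,\end{cases}$$

where

1. $\Omega$ is a bounded connected Lipschitz open subset of $\{(r,z):r>0\}$, $J(u)=|Du|(\Omega)$ is the total variation, and $K=\{u\in BV(\Omega):0\le u\le1\}$;
2. $Hu$ is the restriction of $b*H_ou$ to a nonempty open set $W\subset\mathbb R^2$, the detector ($W=\Omega$ in [5]). Here $b$ is the blur kernel and, $u$ being extended by zero,
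$$(H_ou)(y,z)=2\int_{|y|}^{\infty}u(r,z)\frac{r\,dr}{\sqrt{r^2-y^2}};$$
3. $g\in L^2(W)$, $\lambda>0$ and $\alpha\ge0$.

We write $\|\cdot\|$ and $(\cdot,\cdot)_2$ for $L^2$ norms and scalar products. The operator $H_o$ is bounded in the $L^1$ and $L^\infty$ norms, hence in the $L^2$ norm, and its values are supported in a fixed bounded set. So $H$ is compact whenever $b\in L^1(\mathbb R^2)$. We then denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$.

The binary problem $(\mathcal Q_0)$ was studied by Abraham, Bergounioux and Trélat [1], and a discrete relaxation by Bergounioux and Haddou [4]. In [5], $J$ is replaced by the Dirichlet integral, and existence and an optimality system are proved. Srour and Jradeh [13] gave a numerical scheme for that system. The conclusion of [5] leaves $(\mathcal Q_\alpha)$ open. It suggests that the methods used there extend to the intermediate problem

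$$(\mathcal Q^1_\alpha)\qquad \min\{F(u):u\in K\cap W^{1,1}(\Omega),\ G(u)\le\alpha\}.$$

We determine how far this programme can go. Let $m(\alpha)$ be the optimal value of $(\mathcal Q_\alpha)$, and let

$$\Delta_\alpha:=m(\alpha)-\min_KF$$

be the cost of the nonconvex constraint. If $\Delta_\alpha=0$, the solutions also solve the convex problem without that constraint, so the case of interest is $\Delta_\alpha>0$.

A *grey level* of $u\in K$ is a point of its essential range in $(0,1)$. Let $n(u)$ be the number of grey levels. When it is finite, consider the finite partitions of $\{0<u<1\}$ into sets $A_i$ of positive measure and finite perimeter such that

- $u$ is constant on each $A_i$;
- two sets carrying the same value have no common reduced boundary: $\mathcal H^1(\partial^*A_i\cap\partial^*A_j)=0$.

The number $N(u)$ of *grey regions* is the supremum of the number of sets in such a partition. It counts connected components in the sense of [2]. We put $N(u)=\infty$ if $n(u)=\infty$, so that $n(u)\le N(u)$ always.

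We first prove an optimality system for $(\mathcal Q_\alpha)$, $\alpha>0$, without any qualification condition. For compact $H$ and $\Delta_\alpha>0$, we deduce that every solution satisfies

$$N(u)\le1+\#\{j:\sigma_j^2\ge2\Delta_\alpha/|\Omega|\}.\tag{1.1}$$

Under these assumptions $(\mathcal Q^1_\alpha)$ has no nonconstant solution. Our main result, Theorem 3.6, gives matching lower bounds. The order of (1.1) is attained for Gaussian blur, even by the number of distinct grey levels. It is also attained for blurs of order $s>1/2$ when $W=\mathbb R^2$.

The closest earlier structure results that we know concern convex total variation problems. With finitely many measurements, some solution is piecewise constant (Boyer et al. [6], Bredies and Carioni [7]). For smooth kernels, De Castro, Duval and Petit [9] show that a piecewise constant image keeps its structure under small noise and a nondegenerate source condition. Estimate (1.1) applies to every solution and allows arbitrary infinite-dimensional data.

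Several ingredients are classical. The coarea formula is used for binary problems by Chan, Esedoglu and Nikolova [8], and the concavity of $G$ is used in discrete tomography by Schüle et al. [12]. The comparison of two points on a quadratic constraint comes from trust region theory [11]. Nonnegative polynomials vanishing on a finite set are a standard tool for moment problems; see de Castro and Gamboa [10].

Section 2 contains the optimality system and the proof of (1.1). Section 3 establishes the lower bounds. Section 4 shows that the blur cannot be omitted.

## 2 The Relaxed Problem in $BV(\Omega)$

In this section $H$ is any bounded linear operator from $L^2(\Omega)$ to $L^2(W)$. Given $u\in K$, set $\chi_t=\chi_{\{u>t\}}$ and

$$\ell(v)=(H^*(Hu-g),v-u)_2+\lambda(J(v)-J(u)),\qquad\gamma(v)=(1-2u,v-u)_2.$$

The function $\ell$ is convex, $\gamma$ is affine, and both vanish at $u$. For $v\in K$,

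$$F(v)=F(u)+\ell(v)+\tfrac12\|H(v-u)\|^2,\qquad G(v)=G(u)+\gamma(v)-\|v-u\|^2.\tag{2.1}$$

We have $u=\int_0^1\chi_t\,dt$, and $J(u)=\int_0^1J(\chi_t)\,dt$ by the coarea formula [3, Theorem 3.40]. Hence $\chi_t\in K$ for almost every $t$, and

$$\int_0^1\ell(\chi_t)\,dt=\int_0^1\gamma(\chi_t)\,dt=0.\tag{2.2}$$

**Proposition 2.1.** *Problem $(\mathcal Q_\alpha)$ has a solution for every $\alpha\ge0$. The function $m$ is continuous and nonincreasing, and equals $\min_KF$ for $\alpha\ge|\Omega|/4$. For $\alpha>0$, the infimum of $(\mathcal Q^1_\alpha)$ is $m(\alpha)$.*

*Proof.* The sublevel sets of $F$ in $K$ are compact in $L^2(\Omega)$, and $G$ is continuous and at most $|\Omega|/4$. This gives existence, right continuity and the value for large $\alpha$. Monotonicity is clear.

Let $\alpha>0$ and let $u$ be a solution. If $G(u)=\alpha$, then $u$ is not binary. By (2.2) we can choose $\chi_t\in K$ with $\gamma(\chi_t)\le0$. By (2.1), the functions $v_\varepsilon=u+\varepsilon(\chi_t-u)$, $0<\varepsilon<1$, satisfy $G(v_\varepsilon)<\alpha$ and $F(v_\varepsilon)\le F(u)+O(\varepsilon)$. So, whether or not $G(u)=\alpha$,

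$$m(\alpha)=\inf\{F(v):v\in K,\ G(v)<\alpha\}.$$

Left continuity follows. The last assertion also follows, since every $v\in K$ is the $L^2$ limit of functions $v_j\in K\cap W^{1,1}(\Omega)$ with $J(v_j)\to J(v)$, by [3, Theorem 3.9] and truncation. □

### 2.1 Optimality System

The multiplier estimate in [5, Lemma 3.1] relies on a function $v$ with $0\le v\le1$ and $\gamma(v)<0$. There is no such function when $u$ takes its values in $\{0,\frac12,1\}$. In $H^1$ this happens only for constants, but in $BV$ it requires a separate argument.

**Theorem 2.2.** *Let $\alpha>0$ and let $u$ solve $(\mathcal Q_\alpha)$. There is a number $\mu$ such that*

$$\forall v\in K\qquad\big(H^*(Hu-g)+\mu(1-2u),\,v-u\big)_2+\lambda(J(v)-J(u))\ge0,\tag{2.3a}$$

$$\mu\,(G(u)-\alpha)=0,\qquad\Delta_\alpha/|\Omega|\le\mu\le\|H\|^2/2.\tag{2.3b}$$

*If $\mu>0$, then for some $t\in(0,1)$ the nonzero function $d=\chi_t-u$ satisfies*

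$$2\mu\|d\|^2\le\|Hd\|^2.\tag{2.4}$$

*Proof.* Relation (2.3a) reads $\ell+\mu\gamma\ge0$ on $K$. If $u+\varepsilon(v-u)$ is feasible for all small $\varepsilon>0$, then $\ell(v)\ge0$ by (2.1) and convexity. So we may take $\mu=0$ when $G(u)<\alpha$. Assume now that $G(u)=\alpha$. The same remark gives

$$v\in K,\ \gamma(v)\le0\ \Longrightarrow\ \ell(v)\ge0.\tag{2.5}$$

*First case: $\gamma(\chi_t)$ does not vanish for almost all $t$.* By (2.2) it takes each sign on a set of positive measure. The convex problem of minimizing $\ell$ on $K$ subject to $\gamma\le0$ has value $0$ and satisfies Slater's condition. This gives $\mu\ge0$ satisfying (2.3a).

By (2.2), $\ell(\chi_t)=-\mu\gamma(\chi_t)$ for almost every $t$. Choose such a $t$ with $\gamma(\chi_t)>0$, and set $d=\chi_t-u$. Since $0=G(\chi_t)=\alpha+\gamma(\chi_t)-\|d\|^2$, the number $\theta=\gamma(\chi_t)/\|d\|^2$ lies in $(0,1)$. Moreover $G(u+\theta d)=\alpha$. Therefore

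$$0\le F(u+\theta d)-F(u)\le\theta^2\big(\tfrac12\|Hd\|^2-\mu\|d\|^2\big),$$

which is (2.4).

*Second case: $\gamma(\chi_t)=0$ for almost all $t$.* Then $\int_{\{t<u\le t'\}}(1-2u)=0$ for almost all $0<t<t'<1$. Hence $u$ takes its values in $\{0,\frac12,1\}$, and $\gamma\ge0$ on $K$. Put $d=\frac12\chi_{\{u=1/2\}}\ne0$. The function $\chi_t$ equals $u+d$ for $t<\frac12$ and $u-d$ for $t>\frac12$. By (2.5) and (2.2), $\ell(u+d)=0$.

Fix $v\in K$ and $c>0$ with $c^2\|d\|^2>\gamma(v)$. For small $\varepsilon$, the function $w=u+\varepsilon^2(v-u)+c\varepsilon d$ is a convex combination of $u$, $v$ and $u+d$. It satisfies

$$G(w)=\alpha+\varepsilon^2\big(\gamma(v)-c^2\|d\|^2\big)+O(\varepsilon^3)<\alpha.$$

Consequently

$$0\le F(w)-F(u)\le\varepsilon^2\big(\ell(v)+\tfrac12c^2\|Hd\|^2\big)+O(\varepsilon^3).$$

Let $\varepsilon\to0$, and then let $c^2$ decrease to $\gamma(v)/\|d\|^2$. We obtain (2.3a) and (2.4) with $\mu=\|Hd\|^2/(2\|d\|^2)$.

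The upper bound on $\mu$ follows from (2.4). Finally, if $u_*$ minimizes $F$ on $K$, then in all cases

$$-\Delta_\alpha\ge\ell(u_*)\ge-\mu\gamma(u_*)\ge-\mu|\Omega|.\qquad\square$$

### 2.2 Number of Grey Regions

Let $u$ and $\mu$ be as in Theorem 2.2. Call a finite-dimensional space $\mathcal T\subset BV(\Omega)$ *flat* if, for $d$ in a neighbourhood of $0$ in $\mathcal T$, we have $u+d\in K$ and $J(u+d)$ is an affine function of $d$.

**Lemma 2.3.** *Assume that $\mu>0$ and that $\mathcal T$ is flat and not orthogonal to $1-2u$. Then (2.4) holds for every $d\in\mathcal T$ orthogonal to $1-2u$.*

*Proof.* Near $u$ in $u+\mathcal T$, the function $\ell+\mu\gamma$ is affine and nonnegative, and it vanishes at $u$. So it vanishes identically there.

Take $e\in\mathcal T$ with $(1-2u,e)_2\ne0$. The implicit function theorem gives $\theta(\varepsilon)=O(\varepsilon^2)$ such that $d_\varepsilon=\varepsilon d+\theta(\varepsilon)e$ satisfies $G(u+d_\varepsilon)=G(u)=\alpha$. By (2.1),

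$$0\le F(u+d_\varepsilon)-F(u)=\tfrac12\|Hd_\varepsilon\|^2-\mu\|d_\varepsilon\|^2.$$

Divide by $\varepsilon^2$ and let $\varepsilon\to0$. □

**Theorem 2.4.** *If $H$ is compact and $\Delta_\alpha>0$, every solution of $(\mathcal Q_\alpha)$ satisfies (1.1).*

*Proof.* We may assume $\alpha>0$. Then $\mu\ge\Delta_\alpha/|\Omega|>0$. By the max-min characterization of singular values, any space $\mathcal T$ as in Lemma 2.3 has dimension at most the right side of (1.1), which is finite.

Suppose that $c_1,\dots,c_n$ are distinct grey levels, with $n\ge2$ and $c_1\ne\frac12$. Choose nonnegative $\psi_i\in C_c^1(0,1)$ with disjoint supports and $\psi_i(c_i)>0$, with $\psi_1$ supported on one side of $\frac12$. The functions $\psi_i(u)$ are linearly independent, and $(1-2u,\psi_1(u))_2\ne0$. If $\psi$ is a combination of the $\psi_i$ with $|\psi'|<1$, then $t+\psi(t)$ is an increasing bijection of $[0,1]$. The coarea formula gives

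$$J(u+\psi(u))=\int_0^1(1+\psi'(t))J(\chi_t)\,dt.$$

So the $\psi_i(u)$ span a flat space, and $n$ is bounded. Thus $u$ takes finitely many values.

Now let $A_1,\dots,A_N$ be a partition as in the definition of $N(u)$. Add the sets $A_0=\{u=0\}$ and $A_{N+1}=\{u=1\}$. By the structure of partitions into sets of finite perimeter [3, Section 4.4],

$$J\Big(\sum_iv_i\chi_{A_i}\Big)=\sum_{i<j}|v_i-v_j|\,\mathcal H^1(\Omega\cap\partial^*A_i\cap\partial^*A_j).$$

Only pairs on which $u$ has different values contribute. Hence $\mathcal T=\operatorname{span}(\chi_{A_1},\dots,\chi_{A_N})$ is flat. This proves the bound on $N$, unless $\frac12$ is the only grey level.

In that remaining case, $\gamma$ vanishes on $u+\mathcal T$. By (2.5) and flatness, $\ell(u+d)=0$ for every small $d\in\mathcal T$. The second case of the proof of Theorem 2.2 applies to each such $d\ne0$. It shows that $\|Hd\|^2/(2\|d\|^2)$ is a multiplier in (2.3a), and so is at least $\Delta_\alpha/|\Omega|$. Therefore $\sigma_N^2\ge2\Delta_\alpha/|\Omega|$. □

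**Corollary 2.5.** *Let $H$ be compact and $\alpha>0$. If $\Delta_\alpha>0$, problem $(\mathcal Q_\alpha^1)$ has no nonconstant solution. If $H$ is also injective, then for any $g$ and $\lambda$ this conclusion holds for all sufficiently small $\alpha$.*

*Proof.* By Proposition 2.1, a solution of $(\mathcal Q^1_\alpha)$ solves $(\mathcal Q_\alpha)$. A $W^{1,1}$ function with finitely many values on a connected open set is constant. This proves the first assertion.

If $\Delta_0>0$, then $\Delta_\alpha>0$ for small $\alpha$. If $\Delta_0=0$ and $H$ is injective, the unique minimizer of $F$ on $K$ is binary, and it is the only solution of $(\mathcal Q_\alpha)$ for every $\alpha$. □

The integral constraint also improves to a pointwise one. The assumption on $H$ below holds when $b\in L^1\cap L^2$.

**Corollary 2.6.** *Assume that $H$ is compact, that $\|Hv\|\le\kappa\|v\|_{L^1}$ for all $v$, and that $\alpha,\Delta_\alpha>0$. Every solution of $(\mathcal Q_\alpha)$ satisfies*

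$$\frac{\alpha}{|\Omega|}\le\|u(1-u)\|_\infty\le\frac{2\kappa^2|\Omega|}{\Delta_\alpha}\,\alpha.$$

*Proof.* The first inequality follows from $G(u)=\alpha$. Let $c_1,\dots,c_n$ be the grey levels, with $|1-2c_1|$ maximal, and let $A_i=\{u=c_i\}$. If $n=1$, (2.4) gives $|A_1|\ge2\mu/\kappa^2$. Otherwise, for $i\ge2$, apply Lemma 2.3 to

$$d=\chi_{A_i}-\frac{(1-2c_i)|A_i|}{(1-2c_1)|A_1|}\chi_{A_1}.$$

Since $\|d\|^2\ge|A_i|$ and $\|d\|_{L^1}\le2|A_i|$, we get $|A_i|\ge\mu/(2\kappa^2)$. We conclude from $c_i(1-c_i)|A_i|\le\alpha$, from $c_1(1-c_1)\le c_i(1-c_i)$ and from (2.3b). □

## 3 Lower Bounds for $(\mathcal Q_\alpha)$

We shall build an image $u_0$ such that every image with nearly the same radiograph, and with little more total variation, has many grey regions. The next lemma turns $u_0$ into an instance of $(\mathcal Q_\alpha)$ whose datum comes from a binary object.

**Lemma 3.1.** *Let $H$ be compact, $u_0\in K$ and $a,\varepsilon>0$. Suppose that no binary $v\in K$ satisfies*

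$$\|H(v-u_0)\|\le\varepsilon,\qquad J(v)\le J(u_0)+2a.\tag{3.1}$$

*Then there are $\lambda,\alpha>0$ and $\chi_E\in K$ such that, for $g=H\chi_E$, every solution of $(\mathcal Q_\alpha)$ satisfies (3.1), and*

$$\Delta_\alpha\ge\frac{a\,\varepsilon^2}{8(J(u_0)+2a)}.$$

*Proof.* Define $\lambda$ by $\lambda(J(u_0)+2a)=\varepsilon^2/8$. Cut $\Omega$ by a square grid. In each cell, replace $u_0$ by the indicator of the part below a horizontal line, chosen to preserve the integral. These binary elements of $K$ converge weakly to $u_0$ as the grid is refined. Since $H$ is compact, one of them satisfies $\frac12\|H(\chi_E-u_0)\|^2\le\lambda a$.

With $g=H\chi_E$ we have $F(u_0)\le\varepsilon^2/8-\lambda a$. Every $v\in K$ with $F(v)\le\varepsilon^2/8$ satisfies (3.1), because $Hv$ and $Hu_0$ are both within $\varepsilon/2$ of $g$. Hence $m(0)>\varepsilon^2/8$. By Proposition 2.1 there is $\alpha>0$ with $m(\alpha)=\varepsilon^2/8$, and then $\Delta_\alpha\ge\lambda a$. □

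Fix a closed square $S\subset\Omega$ with sides of length $h_0$ parallel to the axes. Divide it into $k^2$ cells of side $h=h_0/k$. Their centres form a grid $X=\{(r_i,z_j):1\le i,j\le k\}$. We write $S_x$ for the open cell centred at $x\in X$. In this section, $c$ and $C$ denote positive constants that depend only on $\Omega$, $S$, $W$ and $b$, and may change from line to line.

### 3.1 Estimates for Gaussian Blur

Let $b(x)=\frac{\beta}{2\pi}e^{-\beta|x|^2/2}$ with $\beta>0$. The detector $W$ is arbitrary.

**Lemma 3.2.**

(i) *For $M\ge1$ and $j>M(M+1)/2$, we have $\sigma_j\le C^MM^{-M/2}$.*

(ii) *Let $L$ be a large integer. If $|v|\le1$ and $\|Hv\|\le L^{-4L}$, then*

$$\Big|\int_\Omega r^{2i+1}z^jv\Big|\le L^{-L/2}\qquad\text{whenever }2i+j\le L.$$

*Proof.* For a multi-index $\nu$, set $a_\nu=\int x^\nu e^{-\beta|x|^2/2}H_ov(x)\,dx$. Expanding $e^{\beta x\cdot x'}$ in the convolution gives

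$$\Big|Hv(x)-b(x)\sum_{|\nu|<M}\frac{\beta^{|\nu|}}{\nu!}a_\nu x^\nu\Big|\le b(x)\,e^{C|x|}\frac{(C|x|)^M}{M!}\|v\|.\tag{3.2}$$

The $L^2(\mathbb R^2)$ norm of the right side is at most $C^MM^{-M/2}\|v\|$. The sum has $M(M+1)/2$ terms, which proves (i).

For (ii), fix a closed square in $W$. The coefficients of a polynomial of degree less than $M$ are bounded by $C^M$ times its $L^2$ norm on this square, as one sees by expanding in Legendre polynomials. Thus (3.2), with $M=4L$, gives for $|\nu|<3L$

$$|a_\nu|\le C^L(3L)!\Big(\|Hv\|+\frac1{(4L)!}\Big)\le C^LL^{-L}.$$

For $|\nu|\le L$, write

$$\int x^\nu H_ov=\sum_{l\ge0}\frac{(\beta/2)^l}{l!}\int x^\nu|x|^{2l}e^{-\beta|x|^2/2}H_ov.$$

The terms with $l<L$ form a combination of the numbers just estimated, with coefficients of total size at most $e^\beta$. The other terms contribute at most $C^L/L!$. Hence $|\int x^\nu H_ov|\le C^LL^{-L}$. Finally, polar coordinates give

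$$\int_{\mathbb R^2}y^{2i}z^jH_ov=\Big(\int_0^{2\pi}\cos^{2i}\theta\,d\theta\Big)\int_\Omega r^{2i+1}z^jv,$$

and the factor in parentheses is at least $4^{-i}$. □

We now define the image. Set $L=12k$ and $\rho=k^{-k}$. Let $(c_x)_{x\in X}$ enumerate the numbers $\frac14+\frac{l}{2k^2}$, $1\le l\le k^2$, and put

$$u_0=\sum_{x\in X}c_x\,\chi_{B(x,\rho)}.$$

**Proposition 3.3.** *For large $k$, every $v\in K$ with $\|H(v-u_0)\|\le L^{-4L}$ and $J(v)\le J(u_0)+2\rho^3$ satisfies $n(v)\ge k^2$.*

*Proof.* Let $q$ be a combination of the monomials $r^{2i+1}z^j$, $2i+j\le L$, with coefficients bounded by $C^k$. Since $L^{-L/2}\le\rho^6$, Lemma 3.2 gives

$$\Big|\int_\Omega q\,(v-u_0)\Big|\le C^k\rho^6.\tag{3.3}$$

*Step 1: the mass of $v$ is close to $X$.* Let $\delta$ denote the distance to $X$, and set

$$\omega=r\Big(\prod_i(r^2-r_i^2)^4+\prod_j(z-z_j)^4\Big).$$

By Stirling's formula,

$$\prod_{l\ne j}|z_j-z_l|=h^{k-1}(j-1)!\,(k-j)!\ge C^{-k},\tag{3.4}$$

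and likewise for the $r_i$. If $z_j$ is the node nearest to $z$, then $|z-z_l|\ge\frac12|z_j-z_l|$ for all $l$. Also $r+r_i\ge c$ on $\Omega$. It follows that $C^{-k}r\delta^4\le\omega\le C^kr\delta^4$ on $\Omega$. Since $\int r\delta^4u_0\le Ck^2\rho^6$, relation (3.3) with $q=\omega$ yields

$$\int_\Omega r\,\delta^4\,(v+u_0)\le C^k\rho^6.\tag{3.5}$$

*Step 2: two moments in each cell.* Fix $x=(r_i,z_j)\in X$. Let $f$ be either $1$ or $|\cdot-x|^2$, and set

$$\Lambda=\prod_{l\ne i}\frac{r^2-r_l^2}{r_i^2-r_l^2}\ \prod_{l\ne j}\frac{z-z_l}{z_j-z_l}.$$

This polynomial equals $1$ at $x$ and $0$ at the other points of $X$. Let $T$ be the Taylor polynomial of degree three of $f/(r\Lambda^4)$ at $x$, in the variables $(r^2,z)$. Put $q=r\Lambda^4T$. The degree of $q/r$ in $(r,z)$ is at most $12(k-1)+6\le L$. Its coefficients are bounded by $C^k$, by (3.4). So (3.3) applies to $q$.

The derivatives of $q-f$ of order at most three vanish at $x$, so $|q-f|\le C^kr\delta^4$ on $S_x$. Outside $S_x$ we have $|\Lambda|\le C^k\delta$, because either a nearest node is a zero of $\Lambda$, or $\delta\ge h/2$. Hence $|q-f\chi_{S_x}|\le C^kr\delta^4$ on $\Omega$. By (3.3) and (3.5),

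$$\Big|\int_{S_x}f\,(v-u_0)\Big|\le C^k\rho^6.\tag{3.6}$$

*Step 3: the areas of the level sets.* Choose a cutoff $0\le\zeta_x\le1$, equal to $1$ on $B(x,h/8)$ and to $0$ outside $B(x,h/4)$, with $|\nabla\zeta_x|\le8/h$. Put $w_x=\zeta_xv$. By (3.5),

$$\int_{S_x\setminus B(x,h/8)}v\le C^k\rho^6.\tag{3.7}$$

Therefore (3.6) also holds with $w_x$ in place of $v$, and $|Dw_x|(\mathbb R^2)\le|Dv|(S_x)+C^k\rho^6$.

Define the nonincreasing function $R_x\ge0$ by $|\{w_x>t\}|=\pi\rho^2R_x(t)^2$. Among sets of given area, the disc centred at $x$ minimizes both the second moment about $x$ and the perimeter. The two moments in (3.6) thus give

$$\Big|\int_0^1R_x^2\,dt-c_x\Big|\le C^k\rho^4,\qquad\int_0^1R_x^4\,dt\le c_x+C^k\rho^2.\tag{3.8}$$

Since $J(u_0)=2\pi\rho\sum_xc_x$, the coarea formula gives

$$\sum_x\int_0^1R_x\,dt\le\frac{J(v)+C^k\rho^6}{2\pi\rho}\le\sum_xc_x+C^k\rho^2.$$

Combine these estimates by means of

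$$\Psi(R):=R^4-3R^2+2R=R(R-1)^2(R+2),$$

which is nonnegative for $R\ge0$. The terms $c_x$ cancel, and for large $k$ we obtain

$$\sum_x\int_0^1\Psi(R_x)\,dt\le C^k\rho^2\le\rho.$$

*Step 4: one grey level for each cell.* For $0\le R\le\frac12$ we have $R^4\le R\le2\Psi(R)$. For $R>\frac12$ we have $(R^2-1)^2\le2\Psi(R)$. Since $R_x$ is nonincreasing, there is $t_x\in[0,1]$ with $\|R_x^2-\chi_{(0,t_x)}\|_{L^1(0,1)}\le\sqrt{2\rho}$. By (3.8), $|t_x-c_x|\le\sqrt{2\rho}+\rho$. Hence

$$\|R_x^2-\chi_{(0,c_x)}\|_{L^1(0,1)}\le4\sqrt\rho.$$

Let $\theta=1/(8k^2)$. For large $k$ we have $4\sqrt\rho/\theta\le\frac14$, and monotonicity gives $R_x(c_x-\theta)^2\ge\frac34$ and $R_x(c_x+\theta)^2\le\frac14$. The set $\{|w_x-c_x|\le\theta\}$ therefore has measure at least $\pi\rho^2/2$.

On this set $v\ge\frac14$. By (3.7), a part of it of positive measure lies in $B(x,h/8)$, where $w_x=v$. So $v$ has a grey level in each of the $k^2$ disjoint intervals $[c_x-\theta,c_x+\theta]$. □

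### 3.2 Estimates for Blur of Finite Order

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We say that $b\in L^1(\mathbb R^2)$ has *order* $s$ if

$$c\langle\xi\rangle^{-s}\le|\hat b(\xi)|\le C\langle\xi\rangle^{-s}.$$

Bessel kernels are examples. In this subsection $s>1/2$ and $W=\mathbb R^2$, so $\|Hv\|$ is equivalent to $\|H_ov\|_{H^{-s}(\mathbb R^2)}$.

Let $V$ be the function on $\mathbb R^3$ obtained by rotating $v$ about the axis. Then $\widehat{H_ov}(\xi_1,\xi_2)=\hat V(\xi_1,0,\xi_2)$. Plancherel's formula in cylindrical coordinates gives, for $t\ge0$,

$$\|V\|_{H^{-t}(\mathbb R^3)}^2=c\int_{\mathbb R^2}|\xi_1|\,\langle\xi\rangle^{-2t}\,|\widehat{H_ov}(\xi)|^2\,d\xi.\tag{3.9}$$

**Lemma 3.4.** *We have $\sigma_j^2\le Cj^{-(2s+1)/2}$.*

*Proof.* Place the supports of all the functions $H_ov$ in a compact subset of an open period square. Let $f_\nu$, $\nu\in\mathbb Z^2$, be the Fourier coefficients of $H_ov$. For such functions, periodic and ordinary Sobolev norms are equivalent. Using (3.9) with $t=0$ and the $L^2$ bound on $H_o$, we get

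$$\sum_\nu\langle\nu_1\rangle|f_\nu|^2\le C\|v\|^2,\qquad\|Hv\|^2\le C\sum_\nu\langle\nu\rangle^{-2s}|f_\nu|^2.$$

Let $T\ge1$. If $f_\nu=0$ whenever $\langle\nu\rangle^{2s}\langle\nu_1\rangle\le T^{2s+1}$, then $\|Hv\|^2\le CT^{-2s-1}\|v\|^2$. Since $s>1/2$, the number of these linear conditions is at most

$$C\sum_{|\nu_1|\le T}T\big(T/\langle\nu_1\rangle\big)^{1/(2s)}\le CT^2.$$

The min-max principle gives the result. □

This time we take $\rho=h/8$ and $u_0=\frac12\sum_{x\in X}\chi_{B(x,\rho)}$. Then $J(u_0)=\pi\rho k^2\le Ck$.

**Proposition 3.5.** *There is $\varepsilon_0>0$, independent of $k$, such that every $v\in K$ with*

$$\|H(v-u_0)\|\le\varepsilon_0k^{-s-1/2},\qquad J(v)\le J(u_0)+2\varepsilon_0k$$

*satisfies $N(v)\ge k^2/2$.*

*Proof.* Let $B_R$ be the disc of radius $R$ centred at the origin, and let $w_0=\frac12\chi_{B_1}$. Take a field $Y\in C_c^\infty(B_2,\mathbb R^2)$ with $|Y|\le1$ that equals the outer normal on $\partial B_1$. Put $\varphi_0=\operatorname{div}Y$, so that $\int\varphi_0w_0=\pi$. Choose $(\varphi_i)_{i\ge1}\subset C_c^\infty(B_4)$ dense in $L^1(B_4)$. For $w\in BV(B_4)$ with $0\le w\le1$, set

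$$e_j(w)=|Dw|(B_4)-\int\varphi_0w+\sum_{i=1}^j\Big|\int\varphi_i(w-w_0)\Big|.$$

Then $e_j(w)\ge|Dw|(B_4\setminus B_2)\ge0$. Any sequence with $e_j(w_j)\le1/j$ is bounded in $BV$ and converges to $w_0$ in $L^1$. We can therefore fix $j$ such that $e_j(w)\le1/j$ implies

$$\big|B_1\cap\{\tfrac14<w<\tfrac34\}\big|>0,\qquad\|w\|_{BV(B_3\setminus\overline{B_2})}<\tfrac14.\tag{3.10}$$

Let $v_x=v(x+\rho\,\cdot)$ on $B_4$. For $0\le i\le j$ and any choice of signs, consider $\Phi=\sum_x\pm\varphi_i((\cdot-x)/\rho)$. Viewed on $\mathbb R^3$, the function $\Phi/r$ is supported in a fixed compact set, and its derivatives of order $l$ are $O(k^l)$. Its $H^{s+1/2}$ norm is thus at most $Ck^{s+1/2}$. Choosing the signs suitably and using (3.9) with $t=s+\frac12$, we obtain

$$\sum_x\Big|\int\varphi_i(v_x-w_0)\Big|=\rho^{-2}\int_\Omega\Phi\,(v-u_0)\le Ck^{s+5/2}\|H(v-u_0)\|.$$

Also $\sum_x|Dv_x|(B_4)\le J(v)/\rho\le\pi k^2+C\varepsilon_0k^2$. Hence $\sum_xe_j(v_x)\le C\varepsilon_0k^2$. For $\varepsilon_0$ small enough, at least half of the $v_x$ satisfy (3.10).

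We may assume $n(v)<\infty$. For each of these cells, (3.10) provides a grey level $c_x\in(\frac14,\frac34)$ taken on a subset of $B(x,\rho)$ of positive measure. On almost every circle, the essential supremum of $v_x$ is bounded by its mean plus its variation. Integrating in the radius and using (3.10), we find a set of radii $R\in(2\rho,3\rho)$ of positive measure for which $v<\frac14$ almost everywhere on $\partial B(x,R)$. Choose one for which this circle meets the density points of $\{v=c_x\}$ in a set of zero length.

Put $A_x=\{v=c_x\}\cap B(x,R)$. A common reduced boundary point of $A_x$ and another part of $\{v=c_x\}$ must lie on the circle and be a density point of $\{v=c_x\}$. Such points have zero length. The sets $A_x$, together with the non-null remainders of the grey level sets, therefore form a partition as in the definition of $N(v)$. □

### 3.3 The Sharp Bounds

For fixed $H$ and $\eta>0$, let $n^*(\eta)$ and $N^*(\eta)$ be the suprema of $n(u)$ and $N(u)$ over all solutions of $(\mathcal Q_\alpha)$, for all $g$, $\lambda$, $\alpha$ such that $\Delta_\alpha\ge\eta$.

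**Theorem 3.6.** *The following estimates hold for all sufficiently small $\eta>0$.*

(i) *If $b$ is Gaussian and $W$ is any nonempty open set, then*

$$10^{-5}\Big(\frac{\log(1/\eta)}{\log\log(1/\eta)}\Big)^2\le n^*(\eta)\le N^*(\eta)\le\Big(\frac{\log(1/\eta)}{\log\log(1/\eta)}\Big)^2.$$

(ii) *If $b$ has order $s>1/2$ and $W=\mathbb R^2$, then*

$$c\,\eta^{-2/(2s+1)}\le N^*(\eta)\le C\,\eta^{-2/(2s+1)}.$$

*In both cases there is an instance with $\Delta_\alpha\ge\eta$ and $g=H\chi_E$, $\chi_E\in BV(\Omega)$, all of whose solutions satisfy the lower bound.*

*Proof.* (i) Put $\mathcal L=\log(1/\eta)/\log\log(1/\eta)$. There is an integer $M=(1+o(1))\mathcal L$ with $C^{2M}M^{-M}<2\eta/|\Omega|$. Theorem 2.4 and Lemma 3.2 give

$$N^*(\eta)\le1+M(M+1)/2\le\mathcal L^2.$$

For the lower bound, combine Proposition 3.3 with Lemma 3.1, taking $\varepsilon=L^{-4L}$ and $a=k^{-3k}$. For large $k$ we have $8(J(u_0)+2a)\le1$. We obtain an instance whose solutions have at least $k^2$ grey levels, and for which

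$$\Delta_\alpha\ge(12k)^{-96k}k^{-3k}\ge k^{-100k}.$$

The largest $k$ with $k^{-100k}\ge\eta$ is $(1+o(1))\mathcal L/100$.

(ii) The upper bound follows from Theorem 2.4 and Lemma 3.4. For the lower bound, combine Proposition 3.5 with Lemma 3.1, taking $\varepsilon=\varepsilon_0k^{-s-1/2}$ and $a=\varepsilon_0k$. The solutions have at least $k^2/2$ grey regions, and $\Delta_\alpha\ge ck^{-2s-1}$. Take the largest $k$ with $ck^{-2s-1}\ge\eta$. □

In the instances constructed for (i), no solution is constant. By Corollary 2.5, problem $(\mathcal Q^1_\alpha)$ then has no solution at all.

## 4 A Smooth Solution without Blur

The operator $H_o$ smooths in the radial variable only. This is not enough to force finitely many grey levels.

**Theorem 4.1.** *Let $\Omega=W=(0,1)^2$, $H=H_o$ and $\lambda=1$. There are $g\in L^\infty(\Omega)$ and $\alpha>0$ such that $\Delta_\alpha>0$ and $(\mathcal Q_\alpha)$ has a unique solution. This solution is smooth on $\overline\Omega$ and takes every value in $[0,1]$.*

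*Proof.* We have $H_o^*w(r,z)=2r\int_0^{\pi/2}w(r\sin\theta,z)\,d\theta$. Every $p\in C^\infty(\overline\Omega)$ with $p(0,z)=0$ equals $H_o^*w$ for the bounded function

$$w(y,z)=\frac1\pi\int_0^{\pi/2}\partial_rp(y\sin\theta,z)\sin\theta\,d\theta.\tag{4.1}$$

For $p=r^{j+1}$ this is Wallis' identity. The general case follows by polynomial approximation in $C^1$, for each fixed $z$.

*Step 1: construction.* Fix a smooth nondecreasing function $\phi$, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. The number $\mu>0$ will be chosen later. Take a smooth $q:[0,1]\to[0,1]$ which is positive on $(0,1)$, equals $1$ on $[\frac13,\frac23]$, equals $\mu z$ near $0$, and equals $\mu(1-z)$ near $1$. Then

$$a=\frac{\mu(1-2\phi)-q'}{q}$$

is smooth with compact support in $(0,1)$.

Set $\tau(r,z)=z+\frac12r^2\zeta(r)a(z)$, where $\zeta$ is a smooth cutoff equal to $1$ near $0$ and supported in $[0,\frac12)$. By rescaling $\zeta$ to shrink its support, we ensure $|\nabla\tau-e_z|\le\frac14$. Define

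$$u=\phi(\tau),\qquad\mathbf n=\nabla\tau/|\nabla\tau|,\qquad Y=q(\tau)\,\mathbf n,\qquad p=\operatorname{div}Y-\mu(1-2u).$$

The normal component of $Y$ vanishes on $\partial\Omega$. On the axis, $\operatorname{div}Y=q'+qa$, so $p(0,z)=0$. Let $w$ be given by (4.1), and put $g=H_ou-w$ and $\alpha=G(u)>0$.

The functional $D(v)=J(v)+(v,\operatorname{div}Y)_2$ vanishes at $u$, since $q=1$ on the support of $\phi'$. Hence $\ell+\mu\gamma=D$. With $d=v-u$, relation (2.1) gives

$$F(v)+\mu G(v)-F(u)-\mu\alpha=D(v)+\tfrac12\|H_od\|^2-\mu\|d\|^2.\tag{4.2}$$

*Step 2: coercivity.* We claim that

$$\|d\|^2\le C_0\big(D(v)+\tfrac12\|H_od\|^2\big)\qquad\forall v\in K,\tag{4.3}$$

with $C_0$ independent of $\mu$. The constants $C$ below are also independent of $\mu$. By approximation in $L^2$ with convergence of $J$, we may assume that $v$ is Lipschitz.

Let $\mathbf t$ be a unit field orthogonal to $\mathbf n$, and set $e=|\nabla v|-(\partial_{\mathbf n}v)^+\ge0$. Integration by parts gives $\int e\le D(v)$. We have $|\nabla v|\le2e+\partial_{\mathbf n}v$ and $|\mathbf n-e_z|\le\frac12$. Thus, pointwise,

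$$|\partial_{\mathbf t}v|^2\le2e|\nabla v|,\qquad|\nabla v|\le4e+2\partial_zv.\tag{4.4}$$

Now $|d|\le1$, $d\ge0$ on $\{z=0\}$ and $d\le0$ on $\{z=1\}$. Therefore

$$\int d^2|\nabla v|\le4D(v)+2\int d^2\partial_zu+\frac23\int\partial_z(d^3)\le4D(v)+C\|d\|^2.\tag{4.5}$$

Fix a nonnegative $\psi\in C_c^\infty(\frac12,1)$ with integral one, and let $\bar d(z)=\int\psi(r)d(r,z)\,dr$. Formula (4.1), applied to $\psi$, gives $\|\bar d\|_{L^2(0,1)}\le C\|H_od\|$.

Each curve $\{\tau=t\}$, $0<t<1$, is a graph over $0<r<1$ of length at most $2$. It coincides with $\{z=t\}$ for $r\ge\frac12$, so $d$ takes the value $\bar d(t)$ somewhere on it. Since $u$ is constant on this curve, at each of its points we have

$$d^2\le\bar d(t)^2+2\int_{\{\tau=t\}}|d|\,|\partial_{\mathbf t}v|\,d\mathcal H^1.$$

Integrate over the curve and then in $t$. With (4.4), (4.5) and the Cauchy–Schwarz inequality, we obtain

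$$\|d\|^2\le C\|H_od\|^2+C\,D(v)^{1/2}\big(D(v)+\|d\|^2\big)^{1/2}.$$

Young's inequality gives (4.3).

*Step 3: conclusion.* Choose $\mu<1/C_0$. By (4.2) and (4.3), $F(v)>F(u)$ for every feasible $v\ne u$.

For small $\varepsilon>0$, the function $v=u+\varepsilon u(1-u)(1-2u)$ belongs to $K$ and is an increasing function of $u$. Hence $D(v)=0$, and (2.1) gives

$$F(v)-F(u)=-\mu\varepsilon\int u(1-u)(1-2u)^2+O(\varepsilon^2)<0.$$

Thus $\Delta_\alpha>0$. □

## 5 Conclusion

Existence and the multiplier rule of [5] extend to $BV(\Omega)$, with an upper bound on the multiplier that does not depend on $\alpha$, $\lambda$ or $g$. Existence does not extend to $W^{1,1}(\Omega)$. With an integrable blur and $\Delta_\alpha>0$, the solutions take finitely many values, and Theorem 3.6 gives the exact order of the largest number of grey regions for two classes of kernels.

In our lower bounds, $g$, $\lambda$ and $\alpha$ all depend on $\eta$. We have not determined the growth for fixed $g$ and $\lambda$. For blur of finite order, we also do not know whether the number of distinct grey levels can reach the order of the number of grey regions.
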